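# OPTIMAL SHOT COSTS FOR THE BLOCK-LOCAL SLD METRIC, FROM BOUNDED WINDOWS TO DENSE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The block-local symmetric-logarithmic-derivative (SLD) metric preconditions a noisy variational circuit using Pauli scores of weight at most $k$ on physical windows, stabilized by a ridge $\gamma$. Its known $O(n\log n)$ shot bound assumes bounded windows and comes without a lower bound. We determine the worst-case cost of estimating this metric for fixed $k$ and $n$ parameter blocks of bounded size, when the parameter-independent channels in the circuit are unknown and unrestricted. For windows of $w\ge k$ qubits, $\gamma\le1$, and small fixed error and failure probability, product-Pauli measurements need $nw^k/\gamma+w^{2k-1}/\gamma^2$ shots, up to logarithmic factors in both directions. When $\gamma$ is also fixed, the optimal cost with arbitrary collective measurements is $nw^k+w^{3(k-1)/2}$, again up to logarithms. On a complete interaction graph, the optimal exponents of $n$ are therefore $\max\{k+1,2k-1\}$ and $\max\{k+1,3(k-1)/2\}$. They differ exactly when $k\ge3$. For fixed-radius windows on bounded-degree graphs, we obtain the product-Pauli cost up to constants: it is $\Theta\big(\varepsilon^{-2}(n/\gamma+1/\gamma^2)\log(n/\delta)\big)$ for small error $\varepsilon$ and failure probability $\delta$. Thus $n\log n$ is optimal in this model, while the known $\gamma^{-4}$ dependence is not.

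## 1 INTRODUCTION

Quantum natural gradient rescales the gradient of a variational circuit by a metric on its output states (Stokes et al., 2020). Under noise, a natural choice is the SLD quantum Fisher information matrix, which is expensive to measure. Naved et al. (2026) replace it by a block-local metric. Each parameter block sees only a window of qubits, and only Pauli scores of weight at most $k$ in that window. With a score-space ridge $\gamma\le 1$ and bounded windows, they show that $O(n\varepsilon^{-2}\gamma^{-4}\log(n/\delta))$ product-Pauli shots suffice. Their measurement schedule is exponential in the window size. They note that the score space stays polynomial in size on dense interaction graphs, but that their scaling bound does not extend there. In this paper, we ask how far the bound can be improved, at every window size.

We work with the circuits covered by their analysis: trainable Pauli rotations interleaved with arbitrary parameter-independent channels, accessed only through shots. We fix $k$ and a bound on the block size. At small fixed error, we show that the optimal product-Pauli cost for windows of size $w$ is
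$$\frac{nw^k}{\gamma}+\frac{w^{2k-1}}{\gamma^2}$$
up to logarithmic factors. The first term is the price of the responses, and no choice of measurement removes it. The second is the price of the score-Gram matrix. It is needed even for a single entry of the metric, and it is nearly quadratic in the score dimension $\Theta(w^k)$. For fixed-radius windows on bounded-degree graphs, we also match the logarithm and the dependence on accuracy and confidence.

We then allow arbitrary joint measurements on all outputs. At fixed ridge, the score-Gram exponent falls from $2k-1$ to $3(k-1)/2$, unless the response cost dominates. The upper bound uses a stochastic iteration whose iterates are observables. The lower bound hides the value of the metric in the distinction between a real and an imaginary amplitude. For the cutoff $k=3$ used in the experiments of Naved et al. (2026), a complete interaction graph costs $\widetilde\Theta(n^5)$ product-Pauli shots and $\widetilde\Theta(n^4)$ collectively measured shots in the worst case.

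## 2 RELATED WORK

The closest result is the finite-shot bound of Naved et al. (2026, Section 5). Their metric is a regularized moment-matrix Fisher bound (Gessner et al., 2020). Van Straaten & Koczor (2021) analyze the measurement cost of other metric-aware optimizers. Classical shadows (Huang et al., 2020) have been used to estimate lower bounds on quantum Fisher information (Rath et al., 2021; Zhang & Tong, 2025) and to build moment estimators for metrology (Ion & Gessner, 2026). Hayashi (2026) studies finite-sample covariance spectra of shadow outputs, which differ from the physical covariance needed here. Shadows readily remove the exponential dependence on window size. Our contribution is to identify the optimal exponents and prove matching lower bounds.

Several ingredients have precedents. Kong & Valiant (2018) study the classical estimation of quadratic forms in an inverse covariance. Fixed measurement axes are known to resolve small eigenvalues poorly (Mahler et al., 2013). Our product-Pauli lower bound uses information percolation (Polyanskiy & Wu, 2018; Abbe & Boix, 2018), after a channel comparison that handles the dependence between edges observed in the same shot. Our collective estimator is an operator-valued form of averaged least-mean-squares iteration (Polyak & Juditsky, 1992; Bach & Moulines, 2013). Its lower bound draws on the known difficulty of testing whether a state is real (Haug et al., 2025).

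## 3 BACKGROUND AND SETUP

### 3.1 Circuit model and block-local metric

An $n$-qubit circuit applies rotations $\exp(i\theta_jG_j)$ with known Pauli generators, one for each parameter. Arbitrary unknown channels, independent of $\theta$, act before, between and after them. We write $\rho(\theta)$ for the output. Absorbing the current parameters into the channels, we evaluate the metric at $\theta=0$ and set $\rho=\rho(0)$.

The parameters form $n$ blocks of size at most $p_0$. Block $i$ has a prescribed nonempty window $W_i$ of qubits. Its *scores* are the Pauli strings on $W_i$ of weight between $1$ and $k$. With $P\circ Q=(PQ+QP)/2$, its score-Gram and response matrices are
$$A_{PQ}=\operatorname{tr}(\rho\,P\circ Q)-\operatorname{tr}(\rho P)\operatorname{tr}(\rho Q),\qquad B_{jP}=\partial_j\operatorname{tr}(\rho(\theta)P)\big|_{\theta=0},$$
where $j$ ranges over the block. The target is
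$$F_{\rm blk}=\bigoplus_{i=1}^nF_i,\qquad F_i=BM^{-1}B^\top,\qquad M=A+\gamma I .$$
For a real vector $a$, put $L_a=\sum_Pa_PP$. A row $b$ of $B$ gives the diagonal entry
$$b^\top M^{-1}b=\max_{a\ne0}\frac{(b\cdot a)^2}{\operatorname{Var}_\rho(L_a)+\gamma|a|^2}.\tag{1}$$

Throughout,
$$0<\gamma\le1,\qquad 0<\varepsilon\le1/120,\qquad 0<\delta\le1/4.$$
The positive constants $c,C$ depend only on $k$ and $p_0$ unless stated otherwise. A window of at most $w$ qubits has $m\le Cw^k$ scores, and the support of each score meets those of at most $Cw^{k-1}$ scores.

### 3.2 Measurement models

A shot prepares $\rho(\theta)$ at any classical setting $\theta$, which may depend on earlier outcomes. A *product-Pauli protocol* measures each qubit in the $X$, $Y$ or $Z$ basis. It may choose the bases adaptively, even within a shot. A *collective protocol* may store all outputs and apply arbitrary quantum operations to them.

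For given windows, let $N_{\rm Pauli}$ and $N_{\rm coll}$ be the least shot budgets with which these protocols achieve
$$\Pr\big[\|\widehat F-F_{\rm blk}\|_{\rm op}\le\varepsilon\big]\ge1-\delta$$
for every circuit of Section 3.1. Clearly $N_{\rm coll}\le N_{\rm Pauli}$. All our lower bounds use one parameter per block.

## 4 PRODUCT-PAULI ESTIMATION

### 4.1 Windows of arbitrary size

**Theorem 4.1 (Product-Pauli cost).** *If every window has at most $w\le n$ qubits, then*
$$N_{\rm Pauli}\le\frac C{\varepsilon^2}\left(\frac{nw^k}\gamma+\frac{w^{2k-1}}{\gamma^2}\right)\log\frac n\delta .$$
*If every window has exactly $w\ge k$ qubits, then*
$$N_{\rm Pauli}\ge c\left(\frac{nw^k}\gamma+\frac{w^{2k-1}}{\gamma^2\log^5(2w)}\right).$$

The upper bound uses uniformly random bases and ordinary parameter shifts. Its proof, in Appendix A, measures the score-Gram error relative to $M$. The lower bound has two sources, which are combined in Appendix C.5.

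**Proposition 4.2 (Response cost).** *If every window has exactly $w\ge k$ qubits, then $N_{\rm coll}\ge cnw^k/\gamma$.*

An event of probability about $\gamma/w^k$ can contribute a constant to the metric if it flips many qubits. Finding which parameter controls that event costs another factor of $n$. The proof is in Appendix B.1.

**Proposition 4.3 (Score-Gram cost).** *There are $w_0,c_0>0$, depending only on $k$, with the following property. If $|W_1|=w\ge w_0$ and $\gamma w^{2-k}\log^4w\le c_0$, then estimating the scalar $F_1$ requires*
$$c\,\frac{w^{2k-1}}{\gamma^2\log^5w}$$
*product-Pauli shots. The hard circuits consist of single-qubit rotations, complete dephasing of one qubit, and Pauli–Lindblad noise with two-qubit generators inside $W_1$.*

The mechanism is that idle qubits weaken the ridge. Multiply a one-qubit score by the average of all weight-$(k-1)$ $Z$ strings on $\Theta(w)$ qubits in state $|0\rangle$. Its action is unchanged, but its penalty in Equation (1) falls from $\gamma$ to $\Theta(\gamma/w^{k-1})$. Resolving this scale along fixed axes costs $w^{2k-2}/\gamma^2$ shots. We gain almost another factor of $w$ by making $F_1$ depend on whether a hidden graph of noise generators is bipartite. The proof is in Appendix C.

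### 4.2 Bounded windows

**Theorem 4.4 (Fixed-locality cost).** *Let $W_i$ be the radius-$r$ ball around qubit $i$ in a graph of bounded degree. Then*
$$N_{\rm Pauli}=\Theta\left[\frac1{\varepsilon^2}\left(\frac n\gamma+\frac1{\gamma^2}\right)\log\frac n\delta\right],$$
*with constants depending only on $k$, $p_0$, $r$ and the degree bound.*

At fixed ridge, the bound of Naved et al. (2026) is therefore optimal in $n$, $\varepsilon$ and $\delta$ simultaneously. Its factor $n/\gamma^4$ improves to $n/\gamma+1/\gamma^2$ and no further. The proof is in Appendix B.2.

## 5 COLLECTIVE ESTIMATION AND DENSE GRAPHS

The circuits in Proposition 4.3 exploit the fixed measurement axes. We now remove every restriction on the measurement.

**Theorem 5.1 (Collective cost).** *If every window has exactly $w\ge k$ qubits, then*
$$c\left(\frac{nw^k}\gamma+\frac{w^{3(k-1)/2}}\gamma\right)\le N_{\rm coll}\le\frac C{\varepsilon^4}\left(\frac{nw^k}\gamma+\frac{w^{3(k-1)/2}}{\gamma^{3/2}}\right)\log^2\frac n\delta .$$

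The estimator never reconstructs $A$. It solves $Ma=b$ iteratively, replacing $M$ at each step by a matrix of observables on fresh copies, and measures only at the end. Noncommutativity enters through a double commutator, whose sparsity gives the exponent $3(k-1)/2$. The upper and lower bounds are proved in Appendices D and E.

**Dense graphs.** On a complete interaction graph, every window of positive radius contains all qubits. Setting $w=n$ in Theorems 4.1 and 5.1 gives the following.

**Corollary 5.2 (Dense-graph exponents).** *Fix $k,p_0,\gamma,\varepsilon,\delta$ as in Section 3, and let every window contain all $n$ qubits. Up to powers of $\log n$,*
$$N_{\rm Pauli}=\widetilde\Theta\big(n^{\max\{k+1,\,2k-1\}}\big),\qquad N_{\rm coll}=\widetilde\Theta\big(n^{\max\{k+1,\,3(k-1)/2\}}\big).$$

| Score cutoff $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Product-Pauli exponent | 2 | 3 | 5 | 7 | 9 | 11 | 13 |
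| Collective exponent | 2 | 3 | 4 | 5 | 6 | 7.5 | 9 |

## 6 DISCUSSION

A fixed score cutoff makes the shot cost polynomial on every interaction graph. The number of scores does not by itself give the cost, however. For $k\ge4$, the construction in Appendix E shows that even one metric entry can require polynomially more shots than there are scores, under any measurement.

Our lower bounds are worst-case statements about estimating the metric. They do not bound the cost of optimization. They also do not cover constant-depth circuits on bounded-degree graphs, where distant parameters can be shifted in the same shot. The collective upper bound counts shots and makes no claim about running time. We leave open the exact logarithms and accuracy dependence for growing windows, the ridge exponent for collective protocols, and the cost with general single-copy measurements.

## AI USE STATEMENT

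This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

All results are analytical and are proved in Appendices A–E. Beyond textbook inequalities, we use three external theorems, which are stated where they are applied in Appendices A, C.3 and D.3.

## A PRODUCT-PAULI UPPER BOUND

Auxiliary notation is local to each appendix.

**Lemma A.1 (Bounded response).** *Every row $b$ of $B$ satisfies $|M^{-1/2}b|\le2$.*

*Proof.* Let $L$ be $L_a$ minus its mean. Let $\tau$ be the state at the rotation with generator $G$, and let $\Phi$ be the rest of the circuit. Then $b\cdot a=i\operatorname{tr}([G,\tau]\Phi^\dagger(L))$. The Cauchy–Schwarz and Kadison–Schwarz inequalities, with $G^2=I$, give
$$(b\cdot a)^2\le4\operatorname{tr}\big(\tau\,\Phi^\dagger(L)^2\big)\le4\operatorname{tr}(\rho L^2).$$
Now apply Equation (1). □

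*Proof of the upper bound in Theorem 4.1.* Measure each qubit in a uniformly random Pauli basis. For a string $P$, let $s_P$ be $3^{\operatorname{wt}(P)}$ times the product of the outcomes on its support if all those bases agree with $P$, and zero otherwise. Set $s_I=1$ and extend linearly. Then $s_P$ is unbiased for the expectation of $P$, and $s_Ps_Q=s_{PQ}$ for disjoint supports. Fix $0<t\le1/2$.

**Score-Gram matrix.** From two independent unshifted shots $s,s'$, form
$$Y_{PQ}=\tfrac12\big(s_{P\circ Q}+s'_{P\circ Q}-s_Ps'_Q-s'_Ps_Q\big),\qquad z_P=(s_P-s'_P)/\sqrt2 .$$
Then $\mathbb EY=A$ and $|z|^2\le Cw^k$. The symmetric matrix $D=Y-zz^\top$ has bounded entries, which vanish for disjoint supports. Its row sums give $\|D\|_{\rm op}\le Cw^{k-1}$. Hence
$$\mathbb E\,zz^\top=A-\mathbb ED\preceq C\frac{w^{k-1}}\gamma M .$$
Put $\widetilde Y=M^{-1/2}YM^{-1/2}$ and $\tilde z=M^{-1/2}z$. We have $\|\widetilde Y\|_{\rm op}\le Cw^k/\gamma$ and
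$$\mathbb E\widetilde Y^2\preceq2\,\mathbb E\big[|\tilde z|^2\tilde z\tilde z^\top\big]+C\frac{w^{2k-2}}{\gamma^2}I\preceq C\frac{w^{2k-1}}{\gamma^2}I .$$

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) applies to $N$ independent centered symmetric $m\times m$ matrices with norm at most $R$ and second moment at most $vI$. It states that their mean has norm above $t$ with probability at most $2m\exp[-Nt^2/(2v+2Rt/3)]$.

We use the same shots for all windows. With $Ct^{-2}\gamma^{-2}w^{2k-1}\log(n/\delta)$ shots, the sample means $\widehat A$ of $Y$ satisfy
$$\|M^{-1/2}(\widehat A-A)M^{-1/2}\|_{\rm op}\le t\tag{2}$$
in every block, with probability at least $1-\delta/2$.

**Responses.** By the parameter-shift rule, row $b_j$ is the mean of $s^+-s^-$, where the two shots use $\theta_j=\pm\pi/4$. This vector has norm at most $C\sqrt m$. A mean of $N$ samples therefore has expected error at most $C\sqrt{m/N}$, and changing one sample changes the error by at most $C\sqrt m/N$. By McDiarmid's inequality, a total of $Ct^{-2}\gamma^{-1}nw^k\log(n/\delta)$ shots gives
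$$|\widehat b_j-b_j|\le t\sqrt\gamma\quad\text{for all }j\tag{3}$$
with probability at least $1-\delta/2$.

**Assembly.** Output $\widehat F_i=\widehat B(\widehat A+\gamma I)^{-1}\widehat B^\top$, or zero if $\widehat A+\gamma I$ is not positive definite. Let $U=BM^{-1/2}$ and $\widehat U=\widehat BM^{-1/2}$. Lemma A.1 and Equation (3) give $\|U\|_{\rm op}\le2\sqrt{p_0}$ and $\|\widehat U-U\|_{\rm op}\le t\sqrt{p_0}$. By Equation (2), $\widehat F_i=\widehat U(I+E)^{-1}\widehat U^\top$ with $\|E\|_{\rm op}\le t$. Therefore
$$\|\widehat F_i-F_i\|_{\rm op}\le2t\|\widehat U\|_{\rm op}^2+\|\widehat U-U\|_{\rm op}\big(\|\widehat U\|_{\rm op}+\|U\|_{\rm op}\big)\le17p_0t .$$
Take $t=\varepsilon/(17p_0)$. □

## B RESPONSE AND FIXED-LOCALITY LOWER BOUNDS

We use $\mathrm{KL}\le\chi^2$ and the following consequence of the chain rule. Suppose the one-shot laws of some circuits satisfy $\sum_j\mathrm{KL}(P_0\|P_j)\le d$ at every setting. Then the transcript laws of any adaptive $N$-shot protocol satisfy
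$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le Nd.\tag{4}$$

### B.1 Proof of Proposition 4.2

*Proof.* A uniformly random set $R$ of qubits meets any fixed $k$-set in an odd number of elements with probability $1/2$. Hence we can fix $R$ so that, in at least $n/3$ windows, at least a quarter of the $k$-subsets have odd intersection with $R$. Call these blocks good.

Let the rotations prepare $\psi=\bigotimes_j(\cos\theta_j|0\rangle+\sin\theta_j|1\rangle)$. Write $|\mathbf 0\rangle$ for the all-zero state and $|e_j\rangle$ for the state with a single one at position $j$. Their amplitudes in $\psi$ are $\psi_0$ and $\psi_j$. Put $\phi=\big(\gamma/\binom wk\big)^{1/2}$ and
$$E_0=\tfrac12\big(I-(1-\phi^2)|\mathbf 0\rangle\langle\mathbf 0|\big),\qquad E_j=E_0+\tfrac\phi4\big(|\mathbf 0\rangle\langle e_j|+|e_j\rangle\langle\mathbf 0|\big).$$
Then $\frac12E_0\preceq E_j\preceq\frac32E_0\preceq\frac34I$. Circuit $j\in\{0,\dots,n\}$ measures $\{E_j,I-E_j\}$. On the first outcome it outputs the basis state with ones exactly on $R$. Otherwise it outputs $|\mathbf 0\rangle$.

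Even for a collective protocol, a shot thus supplies only a classical bit, with mean $\pi_j=\langle\psi|E_j|\psi\rangle$. We have $\pi_j-\pi_0=\phi\psi_0\psi_j/2$ and $\pi_0\ge\frac12\sum_{j\ge1}\psi_j^2$. So
$$\sum_{j\ge1}\mathrm{KL}(P_0\|P_j)\le\sum_{j\ge1}\frac{(\pi_j-\pi_0)^2}{\pi_j(1-\pi_j)}\le\sum_{j\ge1}\frac{2\phi^2\psi_j^2}{\pi_0}\le4\phi^2 .$$

Circuit $0$ has zero response at $\theta=0$, so its metric vanishes. Circuit $j$ has $\pi_j=\phi^2/2$ and $\partial_j\pi_j=\phi/2$ there. For good $j$, let $L_a$ be half the average of the $Z$ strings on those $k$-subsets of $W_j$ that meet $R$ oddly. It takes the values $\pm1/2$ on the two outputs, and $\gamma|a|^2\le\phi^2$. Equation (1) gives
$$F_j\ge\frac{\phi^2/4}{\phi^2/2+\phi^2}=\frac16 .$$
A successful protocol therefore distinguishes circuit $0$ from each good circuit with error at most $1/4$. This forces $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge\frac12\log3$ for each of them. Equation (4) gives $4\phi^2N\ge(n/6)\log3$. □

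### B.2 Proof of Theorem 4.4

**Lemma B.1 (Disjoint windows).** *If $\ell\ge1$ windows are pairwise disjoint, then*
$$N_{\rm Pauli}\ge c\,\varepsilon^{-2}\big(\ell/\gamma+1/\gamma^2\big)\log(\ell/\delta).$$

*Proof.* Choose one qubit in each of these windows, and let its block parameter prepare $\cos\theta_j|0\rangle+\sin\theta_j|1\rangle$. All other qubits are output maximally mixed.

On the $\ell$ chosen qubits, measure the projector onto Hamming weight at most one, and reset them to zero if the test fails. The resulting state $\tau$ has marginals satisfying
$$\sum_j\langle1|\tau_j|1\rangle\le1.\tag{5}$$
This step has no effect when only one parameter is nonzero. Next, measure each chosen qubit using $\{E_j,I-E_j\}$, where
$$E_j=\frac14\begin{pmatrix}\alpha_j\gamma&\beta_j\sqrt\gamma\\ \beta_j\sqrt\gamma&1\end{pmatrix},\qquad \alpha_j\in[1,\tfrac32],\quad\beta_j\in[\tfrac12,1].$$
On the two outcomes, prepare respectively the $-1$ and $+1$ eigenstates of
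$$\widetilde Z=(X+Y+Z)/\sqrt3 .$$

**Metric.** At $\theta=0$, the first outcome has probability $h=\alpha_j\gamma/4$ and derivative $h'=\beta_j\sqrt\gamma/2$. Scores involving a maximally mixed qubit have zero response and zero covariance with the three scores on qubit $j$. Thus
$$F_j=\frac{4h'^2}{4h(1-h)+\gamma}=\frac{\beta_j^2}{1+\alpha_j-\alpha_j^2\gamma/4}.$$
For $x\in\{0,1\}^\ell$, define two families:
$$\text{I: }(\alpha_j,\beta_j)=(1+60\varepsilon x_j,\,1),\qquad\text{II: }(\alpha_j,\beta_j)=(1,\,1-60\varepsilon x_j).$$
In each family, the derivative of $F_j$ in the varying coordinate has magnitude at least $1/25$. Changing $x_j$ changes $F_j$ by more than $2\varepsilon$. A successful protocol therefore yields an estimate $\widehat x$ equal to $x$ with probability at least $1-\delta$.

**Information per shot.** Whichever Pauli basis is chosen on qubit $j$, the outcome $y_j=\pm1$ corresponds to the effect
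$$\tfrac12\big(I+y_j(I-2E_j)/\sqrt3\big)\succeq I/5$$
on $\tau$. Fix the outcomes on the other chosen qubits, and let $\omega\succeq0$ be the unnormalized conditional state of qubit $j$. These matrices sum to $\tau_j$.

Each joint outcome has probability at least $\operatorname{tr}\omega/5$. Changing $x_j$ changes this probability by at most $C\varepsilon\gamma\operatorname{tr}\omega$ in family I, and by at most $C\varepsilon\sqrt\gamma|\omega_{01}|$ in family II. Also $|\omega_{01}|^2\le\omega_{11}\operatorname{tr}\omega$. Summing the $\chi^2$ terms and using Equation (5) gives
$$\sum_j\mathrm{KL}(P_x\|P_{x\oplus e_j})\le d,\qquad d=\begin{cases}C\varepsilon^2\gamma^2\ell&\text{in family I},\\ C\varepsilon^2\gamma&\text{in family II}.\end{cases}$$

**Testing.** Average over uniform $x$ and $j$. The event $\widehat x=x$ has average probability at least $1-\delta$ under $\mathbb P_x$. Under $\mathbb P_{x\oplus e_j}$ its average probability is at most $\delta/\ell$, because the $\ell$ single-coordinate errors are disjoint events. Equation (4), data processing and joint convexity give
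$$Nd/\ell\ge(1-\delta)\log(\ell/\delta)-\log2\ge\tfrac14\log(\ell/\delta).$$
The two families give the two terms. □

In a bounded-degree graph, radius-$r$ balls have bounded size, and greedy selection finds $\Omega(n)$ disjoint ones. Lemma B.1 and Appendix A now prove Theorem 4.4.

## C SCORE-GRAM LOWER BOUND

### C.1 The hard circuits

Let $K=2\lceil\log_2w\rceil$ and $s=\lfloor w/(5K)\rfloor$. Form a graph with layers $V_1,\dots,V_K$ of $s$ vertices each. Its edge set $\mathcal E$ contains all pairs in consecutive layers. Choose a uniform sign $\sigma$. Label the vertices by $v_i=1$ on $V_1$, by $v_i=\sigma$ on $V_K$, and by independent uniform signs elsewhere. Put $x_{ij}=v_iv_j$ for $ij\in\mathcal E$.

Inside $W_1$, assign two qubits $(i,+)$ and $(i,-)$ to each vertex, and reserve one more qubit $o$. We call these $2Ks+1$ qubits *sites*. The other $w'\ge w/2$ qubits of $W_1$ are *idle*. They stay in $|0\rangle$, as do all qubits outside $W_1$. Define
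$$\tau=\frac{\gamma(2Ks+1)}{4\binom{w'}{k-1}}=\Theta(\gamma w^{2-k}),\qquad\Lambda=C_1K\tau,\qquad\lambda=\Lambda/s^2,$$
where $C_1$ is a large constant chosen in Lemma C.1. The noise has generators $X_uX_{u'}$ on the following pairs $e=\{u,u'\}$:

- $\{o,(i,+)\}$ for $i\in V_1\cup V_K$, at rate $\lambda_e=\Lambda/s$;
- $\{(i,\epsilon),(j,\epsilon')\}$ for $ij\in\mathcal E$ and $\epsilon\epsilon'=-x_{ij}$, at rate $\lambda_e=\lambda$.

The total rate is $q=2K\Lambda$, so $q^2/\tau=4C_1^2K^4\tau$. Once $C_1$ is fixed, the choice of $c_0$ and $w_0$ makes
$$\tau,\qquad q,\qquad q^2/\tau,\qquad K/s\tag{6}$$
smaller than any prescribed constant.

The circuit rotates $o$ to $\cos(\theta_1+\theta_*)|0\rangle+\sin(\theta_1+\theta_*)|1\rangle$, where $\theta_*=\arcsin\sqrt\tau$, and dephases it to a bit $\xi$. It then applies the Pauli–Lindblad noise for unit time. Finally, it rotates each site so that $Z$ becomes $\widetilde Z=(X+Y+Z)/\sqrt3$. The other parameters act trivially, as initial $Z$ rotations.

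The noise consists of $J\sim\operatorname{Poisson}(q)$ pair flips. Let $S_0$ be the set of sites flipped an odd number of times. Let $S=S_0$ if $\xi=0$ and $S=S_0\triangle\{o\}$ otherwise. The output is a mixture of orthonormal product states $|S\rangle$. For $f(S)=\langle S|L_a|S\rangle$, we have
$$b\cdot a=2\sqrt{\tau(1-\tau)}\,\big(\mathbb E[f\mid\xi=1]-\mathbb E[f\mid\xi=0]\big),\qquad\operatorname{Var}_\rho(L_a)\ge\operatorname{Var}f.\tag{7}$$

### C.2 The metric determines the hidden sign

**Lemma C.1 (Metric gap).** *If $\sigma=1$, then $F_1\ge1$. If $\sigma=-1$, then $F_1\le1/2$.*

*Proof.* **Case $\sigma=1$.** Assign charges $\chi(o)=-1$ and $\chi(i,\epsilon)=\epsilon v_i$. Every noise pair has total charge zero. Let $R$ be the average of all weight-$(k-1)$ $Z$ strings on the idle qubits, and take
$$L_a=-\tfrac12\sum_u\chi(u)\widetilde Z_u\otimes R .$$
Then $\gamma|a|^2=\tau$. Up to an additive constant, $L_a$ has eigenvalue $Q(S)=\sum_{u\in S}\chi(u)$ on $|S\rangle$.

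We have $Q(S_0)=0$ when $J\le1$, and $|Q(S_0)|\le2J$ always. So $\mathbb EQ(S_0)^2\le8\,\mathbb EJ(J-1)=8q^2$, and $\mathbb EQ(S)^2\le2\tau+16q^2$. The two conditional means in Equation (7) differ in magnitude by $1-2\Pr(o\in S_0)\ge1-2q$. By Equation (1) and the smallness of the quantities in (6),
$$F_1\ge\frac{4\tau(1-\tau)(1-2q)^2}{3\tau+16q^2}\ge1 .$$

**Case $\sigma=-1$.** Take any $a$. Subtract a constant from $f$ so that $\mathbb Ef=0$, and put $V=\mathbb Ef^2$. The difference of conditional means in Equation (7) is then $\mathbb E[f\mid\xi=1]/(1-\tau)$. Splitting according to whether $J=0$ and using Cauchy–Schwarz gives $|\mathbb E[f\mid\xi=1]|\le|f(\{o\})|+\sqrt{qV/\tau}$. Hence
$$(b\cdot a)^2\le C\big(\tau f(\{o\})^2+qV\big).\tag{8}$$
Since $\Pr(S=\emptyset)\ge1/2$ and $\Pr(S=e)\ge\lambda_e/2$ for each noise pair,
$$f(\emptyset)^2+\sum_e\lambda_ef(e)^2\le2V.\tag{9}$$

For $e=\{u,u'\}$, set $\Delta_e=f(e)-f(\{u\})-f(\{u'\})+f(\emptyset)$. Only strings acting on both sites contribute to $\Delta_e$, each by at most $4|a_P|$. There are at most $Cw^{k-2}$ such strings, and each string covers at most $\binom k2$ pairs. Cauchy–Schwarz gives
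$$\sum_e\Delta_e^2\le Cw^{k-2}|a|^2\le C\gamma|a|^2/\tau.\tag{10}$$

Choose $i_t\in V_t$ independently and uniformly. Put $u_t=(i_t,(-1)^{t-1}v_{i_t})$ for $1\le t\le K$, and $u_0=u_{K+1}=o$. Because $K$ is even and $\sigma=-1$, the pairs $e_t=\{u_t,u_{t+1}\}$ form an odd cycle of noise pairs. An alternating sum around it gives
$$2f(\{o\})=f(\emptyset)+\sum_{t=0}^K(-1)^t\big(f(e_t)-\Delta_{e_t}\big).$$
The probability $\omega_e$ that the cycle uses $e$ satisfies $\omega_e\le\lambda_e/\Lambda\le1/s$, and $\sum_e\omega_e=K+1$. Average over the cycle and apply Cauchy–Schwarz with Equations (9) and (10). This yields
$$f(\{o\})^2\le C\left(V+\frac K\Lambda V+\frac Ks\frac{\gamma|a|^2}\tau\right).$$
Substituting into Equation (8) and using Equations (1) and (7), we get $F_1\le C(\tau+q+1/C_1+K/s)$, with $C$ independent of $C_1$. Choose $C_1$ large and then the quantities in (6) small. □

### C.3 Comparison with random edge revelation

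In any of the three Pauli bases, a site outside $S$ gives outcome $y=\pm1$ with probability $\mu(y)=(1+y/\sqrt3)/2$. A site in $S$ gives it with probability $\mu(-y)$. The choice of bases is therefore irrelevant, and $\xi=1$ only negates the outcome at $o$. Every shot, at any setting, can thus be simulated from one sample of the site outcomes with $\xi=0$. Let $\mathcal W$ be the classical channel from $x=(x_e)_{e\in\mathcal E}$ to this sample.

For an absolute constant $C_2$, put $\vartheta=C_2\lambda^2|\mathcal E|$. This is at most $C_2q^2$, so we may assume $\vartheta\le1/2$. Define a second channel $\mathcal W'$. It draws $H$ with $\Pr(H=h)=\vartheta^h$ for $h\ge1$, and $H=0$ otherwise. It then reveals $H$ independent uniform edges of $\mathcal E$ together with their signs.

**Lemma C.2 (Channel comparison).** *If $C_2$ is large enough, then all distributions $\alpha,\beta$ on $x$ satisfy*
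$$\chi^2(\alpha\mathcal W\|\beta\mathcal W)\le\chi^2(\alpha\mathcal W'\|\beta\mathcal W').$$

*Proof.* We work in $L^2$ of the product of $\mu$ over the sites. Let $\ell_x$ be the density of $\mathcal W(\cdot\mid x)$. The event $J=0$ gives $\ell_x\ge e^{-q}\ge1/2$.

Negating the outcome at $u$ acts on densities by
$$(\mathsf X_ug)(y)=\frac{\mu(-y_u)}{\mu(y_u)}\,g(y\text{ with }y_u\text{ negated}).$$
These operators commute and preserve means. Their norms are at most $(2+\sqrt3)^{1/2}<2$. Put $D_i=\mathsf X_{(i,+)}-\mathsf X_{(i,-)}$ and $D_{ij}=D_iD_j$. Then
$$\sum_{\epsilon\epsilon'=-x_{ij}}\mathsf X_{(i,\epsilon)}\mathsf X_{(j,\epsilon')}=\frac12\sum_{\epsilon,\epsilon'}\mathsf X_{(i,\epsilon)}\mathsf X_{(j,\epsilon')}-\frac{x_{ij}}2D_{ij}.$$
Exponentiating the noise generator gives
$$\ell_x=\mathsf G\sum_{h\ge0}\frac{(-\lambda/2)^h}{h!}\sum_{\mathbf e\in\mathcal E^h}x_{\mathbf e}D_{\mathbf e}1 .$$
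Here $x_{\mathbf e}$ and $D_{\mathbf e}$ are products along the tuple $\mathbf e$. The operator $\mathsf G$ is independent of $x$ and has norm at most $e^{-q}e^{4q}\le2$.

The function $D_{\mathbf e}1$ is a product of independent mean-zero factors, one for each vertex covered by $\mathbf e$. Tuples covering different vertex sets therefore give orthogonal functions. At most $(2h)^{2h}$ tuples cover the same set, and $\|D_{\mathbf e}1\|\le16^h$. Write $d_{\mathbf e}=\mathbb E_\alpha x_{\mathbf e}-\mathbb E_\beta x_{\mathbf e}$. Since $h!\ge(h/e)^h$,
$$\Big\|\frac{(\lambda/2)^h}{h!}\sum_{\mathbf e\in\mathcal E^h}d_{\mathbf e}D_{\mathbf e}1\Big\|^2\le(16e\lambda)^{2h}\sum_{\mathbf e\in\mathcal E^h}d_{\mathbf e}^2 .$$
Using $\|\sum_{h\ge1}g_h\|^2\le\sum_{h\ge1}2^h\|g_h\|^2$, we obtain
$$\chi^2(\alpha\mathcal W\|\beta\mathcal W)\le2\|\mathbb E_\alpha\ell_x-\mathbb E_\beta\ell_x\|^2\le\sum_{h\ge1}(C_2\lambda^2)^h\sum_{\mathbf e\in\mathcal E^h}d_{\mathbf e}^2 .$$

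By Cauchy–Schwarz, $d_{\mathbf e}^2$ is at most the $\chi^2$ divergence between the laws of $(x_{e_1},\dots,x_{e_h})$ under $\alpha$ and $\beta$. The channel $\mathcal W'$ selects $\mathbf e$ with probability $(C_2\lambda^2)^h$. So the right side is at most $\chi^2(\alpha\mathcal W'\|\beta\mathcal W')$. □

Makur & Polyanskiy (2016, Theorem 1) show that if two channels satisfy this $\chi^2$ inequality for all input pairs, then they satisfy the same inequality for KL divergence.

Let $Y$ and $Y'$ be outputs of $\mathcal W$ and $\mathcal W'$. Let $O$ denote other observations, with all observations generated independently from $x$. Apply the KL inequality to the law of $x$ given $(\sigma,O)$ and the law of $x$ given $O$. Averaging gives $I(\sigma;Y\mid O)\le I(\sigma;Y'\mid O)$. Replacing the samples one at a time yields
$$I(\sigma;Y_1,\dots,Y_N)\le I(\sigma;Y'_1,\dots,Y'_N).\tag{11}$$

### C.4 Proof of Proposition 4.3

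*Proof.* The locations of the revealed edges are independent of the labels. Suppose these edges do not connect $V_1$ to $V_K$. Negate the labels in every component that meets $V_K$. This reverses $\sigma$ and preserves both the prior and all revealed signs. So the right side of Equation (11), in bits, is at most the probability that $V_1$ and $V_K$ are connected.

Let $T$ count the revealed edges with multiplicity. Since $\mathbb ET\le4N\vartheta$,
$$\Pr\big(T>|\mathcal E|/(4s)\big)\le16C_2Ns\lambda^2 .$$
A connection requires a self-avoiding path of $K-1$ edges starting in $V_1$. There are at most $s(2s)^{K-1}$ such paths. Given $T$, each is fully revealed with probability at most $(T/|\mathcal E|)^{K-1}$. The connection probability is therefore at most
$$16C_2Ns\lambda^2+s2^{1-K}\le16C_2Ns\lambda^2+2/w .$$

By Lemma C.1, a successful protocol finds $\sigma$ with probability at least $3/4$. Fano's inequality then requires more than $0.18$ bits of information. For large $w$,
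$$N\ge\frac c{s\lambda^2}=\frac{cs^3}{\Lambda^2}\ge\frac{c\,w^{2k-1}}{\gamma^2\log^5w}.\qquad\square$$

### C.5 Proof of the lower bound in Theorem 4.1

*Proof.* Proposition 4.2 gives the first term. Proposition 4.3 gives the second whenever its hypotheses hold. If $w<w_0$, use Lemma B.1 with $\ell=1$ instead. In the remaining case $\gamma w^{2-k}\log^4w>c_0$. The second term is then at most $Cw^{k+1}/\gamma\le Cnw^k/\gamma$, so the first term suffices. □

## D COLLECTIVE UPPER BOUND

### D.1 A fluctuation bound

Fix a window, and write $\langle\cdot\rangle$ for expectation in a tensor power of $\rho$. On two copies, define
$$\widetilde P=(P\otimes I-I\otimes P)/\sqrt2,\qquad\Xi_{PQ}=\widetilde P\circ\widetilde Q-A_{PQ}I .$$
Then $\Xi$ is a symmetric matrix of Hermitian operators with mean zero. The map $\mathcal T(S)=\langle\Xi S\Xi\rangle$ on complex $m\times m$ matrices, with the expectation taken entrywise, preserves positivity. For Hermitian $S$, put $\|S\|_M^2=\operatorname{tr}(SMS)$.

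**Lemma D.1 (Fluctuation bound).** *For all $S,S'\succeq0$,*
$$\operatorname{tr}\big(S'\mathcal T(S)\big)\le\kappa\|S\|_M\|S'\|_M,\qquad\kappa=C\big(w^k+w^{3(k-1)/2}\gamma^{-1/2}\big).$$

*Proof.* We have $S\preceq2\operatorname{Re}S$ and $\|\operatorname{Re}S\|_M\le\|S\|_M$, where the real part is entrywise. At the cost of a factor four, we may therefore take both matrices real.

Write $S=\sum_uuu^\top$ and $S'=\sum_vvv^\top$ with real vectors. Set $L=\sum_Pu_P\widetilde P$ and $L'=\sum_Qv_Q\widetilde Q$. Then
$$\operatorname{tr}(S'\mathcal T(S))=\sum_{u,v}\operatorname{Var}(L\circ L')\le\frac14\sum_{u,v}\big\langle\{L,L'\}LL'+\{L,L'\}L'L\big\rangle .$$
The two summands are exchanged by swapping $S$ and $S'$, so we bound the first. Direct expansion verifies
$$\{L,L'\}LL'=L(3L'L-LL')L'+[L,[L,L']]L' .$$
Summing over $u$ and $v$ gives
$$\sum_{P,Q}U_P\big(3\widetilde Q\widetilde P-\widetilde P\widetilde Q\big)V_Q+\sum_QD_QV_Q,\tag{12}$$
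where
$$U_P=\sum_{P'}S_{PP'}\widetilde P',\qquad V_Q=\sum_{Q'}S'_{QQ'}\widetilde Q',\qquad D_Q=\sum_{P,P'}S_{PP'}[\widetilde P',[\widetilde P,\widetilde Q]] .$$
We have $\sum_P\langle U_P^2\rangle=\operatorname{tr}(SAS)\le\|S\|_M^2$, and likewise $\sum_Q\langle V_Q^2\rangle\le\|S'\|_M^2$. The operator matrix in the first sum of (12) has entries of norm at most $8$, so its norm is at most $8m$. The expectation of that sum is at most $8m\|S\|_M\|S'\|_M$ in magnitude.

The double commutator vanishes unless $P$ meets $Q$, and $P'$ meets $P$ or $Q$. Each $Q$ allows at most $Cw^{2k-2}$ pairs $(P,P')$, and each pair allows at most $Cw^{k-1}$ strings $Q$. Cauchy–Schwarz gives
$$\sum_Q\|D_Q\|_{\rm op}^2\le Cw^{3(k-1)}\|S\|_F^2\le Cw^{3(k-1)}\gamma^{-1}\|S\|_M^2 .$$
A further application bounds the expectation of the second sum of (12) by $Cw^{3(k-1)/2}\gamma^{-1/2}\|S\|_M\|S'\|_M$ in magnitude. □

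We enlarge the constant so that $\kappa\ge m+1\ge\|M\|_{\rm op}$.

### D.2 An observable for the quadratic form

**Lemma D.2 (Operator-valued iteration).** *For every real vector $b$ and integer $T\ge8\kappa/\gamma$, there is a Hermitian operator $\mathsf F$ on $2T$ copies, independent of $\rho$, such that $F=b^\top M^{-1}b$ satisfies*
$$\big\langle(\mathsf F-F)^2\big\rangle\le\frac{C\kappa F^2}{\gamma T}.$$

*Proof.* Put $\eta=1/(8\kappa)$, and let $\Xi_t$ act on the $t$-th pair of copies. Define vectors of operators by
$$a_0=0,\qquad a_{t+1}=a_t+\eta\big(b-(M+\Xi_{t+1})a_t\big),\qquad\mathsf F=\frac1T\sum_{t<T}b\cdot a_t .$$
The entries of $M+\Xi_t$ are $\widetilde P\circ\widetilde Q+\gamma\delta_{PQ}I$, so they do not depend on $\rho$. The components of $a_t$ are Hermitian, because the factors in each product act on different copies.

**Second moments.** For a vector $a$ of Hermitian operators, define the positive semidefinite matrix $G(a)_{PQ}=\langle a_Pa_Q\rangle$. Put
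$$a_*=M^{-1}b,\qquad S_t=G(a_t-a_*),\qquad x_t=\|S_t\|_M,\qquad R=I-\eta M .$$
Then $S_0=a_*a_*^\top$, so $\|S_0\|_F\le F/\gamma$ and $x_0^2\le F^2/\gamma$. Since $\Xi_{t+1}$ has mean zero and acts on fresh copies,
$$S_{t+1}=RS_tR+\eta^2\mathcal T(G(a_t)),\qquad G(a_t)\preceq2S_t+2S_0 .$$
From $0\preceq R\preceq I$ we get $\|S_tR\|_F^2\le\|S_t\|_F^2-\eta x_t^2$. Take the trace of the recursion against $S_{t+1}$ and apply Lemma D.1:
$$\|S_{t+1}\|_F^2\le\tfrac12\big(\|S_{t+1}R\|_F^2+\|S_tR\|_F^2\big)+2\eta^2\kappa\,x_{t+1}(x_t+x_0).$$
Rearranging gives
$$\|S_{t+1}\|_F^2-\|S_t\|_F^2\le-\eta(x_{t+1}^2+x_t^2)+\tfrac\eta2x_{t+1}(x_t+x_0)\le-\tfrac\eta2x_t^2+\tfrac\eta4x_0^2 .$$
Let $\nu=\eta\gamma T\ge1$. Summing over $t<T$ yields
$$\|S_T\|_F^2\le\frac{2\nu F^2}{\gamma^2},\qquad\frac1T\sum_{t<T}x_t^2\le\frac{4F^2}\gamma.\tag{13}$$

**Error.** Sum the recursion for $a_t$ and multiply by $a_*^\top/(\eta T)$. This gives
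$$F-\mathsf F=\frac{a_*\cdot a_T}{\eta T}+\frac1T\sum_{t<T}a_*^\top\Xi_{t+1}a_t .$$
By Equation (13), the first term has second moment
$$\frac{\operatorname{tr}(S_0G(a_T))}{\eta^2T^2}\le CF^2\nu^{-3/2}.$$
Distinct summands of the second term are orthogonal, since the later $\Xi$ has mean zero. Its second moment is therefore
$$\frac1{T^2}\sum_{t<T}\operatorname{tr}\big(S_0\mathcal T(G(a_t))\big)\le\frac{2\kappa x_0}{T^2}\sum_{t<T}(x_t+x_0)\le\frac{6\kappa F^2}{\gamma T}.$$
Since $\nu^{-3/2}\le\nu^{-1}=8\kappa/(\gamma T)$, the lemma follows. □

### D.3 Proof of the upper bound in Theorem 5.1

We use Theorem 1.2 of Jeronimo et al. (2026). For any $\ell\ge2$ known operators $0\preceq E_i\preceq I$ in any finite dimension, a collective measurement on $O(t^{-2}\log\ell\,\log(\ell/\delta))$ copies of a state estimates all their expectations to error $t$, with probability at least $1-\delta$.

*Proof.* Let $t$ be a small constant multiple of $\varepsilon$. First estimate the responses as in Equation (3). By Lemma A.1, $\widehat BM^{-1}\widehat B^\top$ is within $Ct$ of $F_i$ in every block. By polarization, its entries are determined by the forms $b^\top M^{-1}b$ with $b=\widehat b_j\pm\widehat b_{j'}$ and $j,j'$ in the same block. There are $O(n)$ such forms, all with values in $[0,25]$.

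For each form, take the observable of Lemma D.2 with $T=\lceil C\kappa/(\gamma t^2)\rceil$ and clip its spectrum to $[0,25]$. Clipping cannot increase the squared error, so its expectation is within $t$ of the form. Apply the cited theorem to these observables, divided by $25$, and the state $\rho^{\otimes2T}$, with failure probability $\delta/2$. This uses $O(\kappa\gamma^{-1}t^{-4}\log^2(n/\delta))$ shots and gives operator-norm error at most $Ct\le\varepsilon$. Adding the response shots proves the bound. □

## E COLLECTIVE LOWER BOUND

Proposition 4.2 gives the first term of the lower bound in Theorem 5.1. It also gives the second when $k=1$ or $w$ is bounded. We therefore assume that $k\ge2$ and $w$ is large, and show that the scalar $F_1$ requires $cw^{3(k-1)/2}/\gamma$ shots.

### E.1 The hard circuits

Choose a power of two $s$ with $w/(4k)<s\le w/(2k)$, and put
$$d=s^{k-1},\qquad\tau=\gamma/d,\qquad g=16\tau\le1/20 .$$
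Inside $W_1$, reserve a probe pair of qubits and $k-1$ registers of $s$ qubits each. At least $(k-1)s$ qubits of $W_1$ remain. All unreserved qubits stay in $|0\rangle$.

Draw a uniform label $z=(j,\epsilon)\in[s]^{k-1}\times\{\pm1\}^{k-1}$. Register $t$ holds the basis state whose $Z$ eigenvalues are $\epsilon_t$ times row $j_t$ of an $s\times s$ Hadamard matrix. Write $|z\rangle$ for the resulting state of all qubits except the probe. For a hidden function $h_0:[s]^{k-1}\to\{\pm1\}$, put $h(z)=h_0(j)\prod_t\epsilon_t$. We need three facts.

1. The function $h$ is the eigenvalue of a combination of weight-$(k-1)$ $Z$ strings with coefficient norm one. Indeed, the $d$ strings with one qubit in each register give an orthonormal basis for functions of $j$ multiplied by $\prod_t\epsilon_t$.
2. The constant $1$ is the eigenvalue of such a combination with squared coefficient norm $1/d$. Average $d$ strings on the unreserved qubits of $W_1$.
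3. If $\operatorname{wt}(P)\le k-2$, then $\mathbb E_z[h(z)\langle z|P|z\rangle]=0$. Such a string misses some register $t$, and we can average over $\epsilon_t$.

Let $\Omega$ be the singlet on the probe. For $\zeta\in\{1,i\}$, set
$$\psi_z=\sqrt{1-g}\,\Omega+\zeta\sqrt g\,h(z)X_1\Omega .$$
The first parameter prepares $\cos\theta_1|0\rangle+\sin\theta_1|1\rangle$, and the other parameters act trivially. The channel measures this qubit with effects
$$\tfrac12|\varphi_+\rangle\langle\varphi_+|,\qquad\tfrac12|\varphi_-\rangle\langle\varphi_-|,\qquad(1-\tau)|0\rangle\langle0|,\qquad\text{where }\varphi_\pm=\sqrt\tau|0\rangle\pm|1\rangle .$$
It then outputs $|z\rangle$ for a fresh label, with the probe in $|00\rangle$, $|11\rangle$ or $\psi_z$, respectively. At $\theta_1=0$, the first two outcomes have probability $\tau/2$ each and derivatives $\pm\sqrt\tau$.

### E.2 The metric determines the phase

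**Lemma E.1 (Metric gap).** *For every $h_0$, we have $F_1\ge0.4$ if $\zeta=i$, and $F_1\le0.3$ if $\zeta=1$.*

*Proof.* Let $L(z)=\langle z|L_a|z\rangle$, an operator on the probe. Let $u(z)$ be the sum of its coefficients of $Z_1$ and $Z_2$. Then $b\cdot a=2\sqrt\tau\,\mathbb Eu$. We use the singlet identities $P_2\Omega=-P_1\Omega$ for $P\in\{X,Y,Z\}$, and $\langle\Omega|O_1|\Omega\rangle=\operatorname{tr}(O)/2$.

**Case $\zeta=i$.** Facts 1 and 2 give a score combination that acts on label $z$ as
$$L(z)=\tfrac12\sqrt{1-g}\,(Z_1+Z_2)+\tfrac12\sqrt g\,h(z)(Y_1-Y_2),\qquad|a|^2\le\frac1{2d}+\frac g2 .$$
It annihilates $\psi_z$, because
$$(Z_1+Z_2)\Omega=0,\qquad(Z_1+Z_2)X_1\Omega=2iY_1\Omega,$$
$$(Y_1-Y_2)\Omega=2Y_1\Omega,\qquad(Y_1-Y_2)X_1\Omega=0 .$$
Its second moment on $|00\rangle$ and $|11\rangle$ is at most one, so its variance is at most $\tau$. Equation (1) gives
$$F_1\ge\frac{4\tau(1-g)}{\tau+\tau/2+8\tau}\ge0.4 .$$

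**Case $\zeta=1$.** Take any $L_a$ and center it. For a Pauli string $P$ on the probe, the singlet identities show that $\langle\Omega|Y_1P|\Omega\rangle$ is real unless $P$ has weight two. They also show that $\langle\Omega|Y_1PX_1|\Omega\rangle$ equals $i$ for $P\in\{Z_1,Z_2\}$ and is real otherwise. Hence
$$\operatorname{Im}\langle Y_1\Omega|L(z)|\psi_z\rangle=\sqrt g\,h(z)u(z)+y(z),$$
where $y(z)$ is a fixed linear combination of the weight-two coefficients of $L(z)$.

A score with weight two on the probe has weight at most $k-2$ elsewhere. Fact 3 therefore gives $\mathbb E[hy]=0$. By Cauchy–Schwarz,
$$\operatorname{Var}_\rho(L_a)\ge(1-\tau)\,\mathbb E\big(\sqrt g\,hu+y\big)^2\ge(1-\tau)\,g\,(\mathbb Eu)^2 .$$
Thus $F_1\le4\tau/((1-\tau)g)\le0.3$. □

### E.3 Proof of the lower bound in Theorem 5.1

*Proof.* A shot at any setting can be produced by a known channel from one copy of
$$\varrho=\mathbb E_z\,|z\rangle\langle z|\otimes|\psi_z\rangle\langle\psi_z| .$$
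Choose $h_0$ uniformly. By Lemma E.1, a successful protocol requires trace distance at least $1/2$ between the states $\mathbb E_{h_0}\varrho^{\otimes N}$ for $\zeta=1$ and $\zeta=i$.

Condition on the $N$ classical labels, whose law does not depend on $\zeta$. Let $t_j$ count the labels with index $j$. After averaging over $h_0$, the groups of probes with different indices are in a product state.

Within a group, write $\bigotimes\psi_z=v_{\rm even}+h_0(j)v_{\rm odd}$, according to the parity of the number of factors $X_1\Omega$. The averaged state has the purification $v_{\rm even}\otimes|0\rangle+\zeta^{-1}v_{\rm odd}\otimes|1\rangle$. In this purification, a term with $r$ such factors carries the phase $\zeta^{2\lfloor r/2\rfloor}$. The purifications for the two values of $\zeta$ therefore have overlap at least
$$1-2\Pr\big(\operatorname{Bin}(t_j,g)\ge2\big)\ge1-t_j(t_j-1)g^2 .$$

Multiplying the absolute overlaps over the groups shows that the squared conditional trace distance is at most $2g^2\sum_jt_j(t_j-1)$. The expectation of this bound is at most $2g^2N^2/d$. By Jensen's inequality, the trace distance is at most $gN\sqrt{2/d}$. Hence
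$$N\ge\frac{\sqrt d}{2\sqrt2\,g}=\frac{d^{3/2}}{32\sqrt2\,\gamma}\ge\frac{c\,w^{3(k-1)/2}}\gamma .\qquad\square$$
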